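# Game Solving Forces Mirror Descent: A Converse for Regret Matching⁺

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret matching⁺ (RM⁺) turns a vector of clipped regrets into a strategy by normalizing it. Farina, Kroer, and Sandholm (2021) showed that this amounts to running online mirror descent to choose halfspaces in a Blackwell approachability game. We ask whether a rule of any other kind could replace normalization inside CFR⁺.

For a natural class of smooth, step-size-free rules, the answer is no. Such a rule makes CFR⁺ converge in all two-player zero-sum games if and only if it is an instance of their mirror descent construction. This holds exactly when a matrix computed from the rule's Jacobian is symmetric. For every other rule in the class, we build one finite game on which CFR⁺ and predictive CFR⁺, started from zero regrets, remain exploitable forever, with or without alternation and under every polynomial averaging scheme.

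The failure needs both players. In matrix games and Bayesian games, every rule in the class converges against RM⁺, even if its worst-case regret is linear.

## 1 Introduction

Counterfactual regret minimization (CFR) solves a zero-sum extensive-form game by placing a learner at each decision point (Zinkevich et al. 2007). In CFR⁺ that learner is RM⁺ (Tammelin 2014), which stores a nonnegative regret vector $z$ and plays $z/\|z\|_1$. Building on Abernethy, Bartlett, and Hazan (2011), Farina, Kroer, and Sandholm (2021) identified RM⁺ with online mirror descent (OMD) on the nonnegative orthant. Their identification explains why RM⁺ needs no step size, and it led to predictive CFR⁺.

Yet every map $f$ with $f(cz)=f(z)$ for $c>0$ gives an algorithm without a step size. One could sharpen the RM⁺ probabilities, or learn $f$ from data, in the spirit of work on learned CFR variants (Sychrovský et al. 2024). Which of these rules still solve games?

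The closest earlier work concerns arbitrary opponents. Hart and Mas-Colell (2001) proved that suitable normalized gradients of potentials have no regret, and showed by example that integrability cannot simply be dropped. A game solver has an easier task: it faces only its own copy, in a game fixed in advance. Negative results in that setting concern particular algorithms. Farina et al. (2023) exhibited instability in RM⁺ and predictive RM⁺, and Nguyen et al. (2026) showed that predictive RM⁺ with alternation can fail to converge.

We show that self-play alone forces mirror descent. We consider *regular* rules, which are smooth, play the actions of positive regret, and move away from the loss just observed. A regular rule either comes from the construction of Farina, Kroer, and Sandholm or fails on some fixed game. Three features of this result stand out.

- **Small changes are enough.** With four or more actions, every regular nonlinear reshaping of the RM⁺ probabilities breaks CFR⁺.
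- **The usual enhancements do not help.** One game defeats predictions, alternation, and all polynomial averages.
- **Linear worst-case regret does not by itself cause failure.** In games where each player moves once, which include our counterexamples, convergence returns as soon as either player switches to RM⁺.

## 2 Step-Size-Free Rules, CFR, and Predictions

Norms are Euclidean unless marked. A *rule* on $n$ actions is a map $f:\mathbb R^n_{\ge0}\to\Delta^n$ with $f(cz)=f(z)$ for $c>0$ and $f(0)=\mathbf 1/n$. Given losses $\ell^t$, it starts from $z^0=0$ and computes

$$
\theta^t=[z^{t-1}+v^t]^+,\quad x^t=f(\theta^t),\quad r^t=\langle\ell^t,x^t\rangle\mathbf 1-\ell^t,\quad z^t=[z^{t-1}+r^t]^+ .\tag{1}
$$

Without predictions, $v^t=0$. With a loss prediction $m^t$, we set $v^t=\langle m^t,x^{t-1}\rangle\mathbf 1-m^t$ and $v^1=0$. The rule $f(z)=z/\|z\|_1$ gives RM⁺ and predictive RM⁺. Clipping only increases $z$, so for every rule, coordinatewise,

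$$
\sum_{t=a}^b r^t\le z^b.\tag{2}
$$

The *response matrix* of $f$ is

$$
B(z)=Df(z)\,\big(I-\mathbf 1f(z)^\top\big).
$$

A small loss $\ell$ changes $f(z)$ by $-B(z)\ell$ to first order, when no clipping occurs. The rows and columns of $B(z)$ sum to zero, and $B(z)d=Df(z)d$ whenever $d\perp f(z)$.

**Definition 1.** A rule is *regular* if the following hold on $\mathbb R^n_{\ge0}\setminus\{0\}$.

- **(R1)** $f$ is continuously differentiable, up to the boundary.
- **(R2)** $f_i(z)>0$ if and only if $z_i>0$.
- **(R3)** $\langle\ell,B(z)\ell\rangle>0$ whenever $\ell$ is not a multiple of $\mathbf 1$.

Condition (R3) is a strict, infinitesimal form of the improvement property that Burch, Moravčík, and Schmid (2019) use to justify alternation. By compactness and homogeneity, it is equivalent to the existence of $\gamma>0$ with

$$
\langle d,Df(z)d\rangle\ge\gamma\|d\|^2/\|z\|\qquad\text{for all }d\perp f(z).\tag{3}
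$$

For RM⁺ the left side equals $\|d\|^2/\|z\|_1$. So RM⁺ is regular, as is every sufficiently small $C^1$ perturbation that keeps (R2).

**Games.** All games are finite, two-player, zero-sum, and of perfect recall. Player 1 minimizes $\mathcal L(X,Y)$. The *Nash gap* of $(X,Y)$ is $\max_{Y'}\mathcal L(X,Y')-\min_{X'}\mathcal L(X',Y)$.

We write CFR⁺$(f)$ for the algorithm that runs (1) on the counterfactual losses at every decision point. It averages the sequence-form strategies with weights $t^q$, where $q\ge0$. There are four variants, given by two choices.

- Updates are *simultaneous* or *alternating*. In the latter case Player 2's loss in iteration $t$ is computed against $X^{t+1}$.
- Predictions are absent, or are computed from the previous loss as in predictive CFR⁺.

We use the standard CFR identity (Zinkevich et al. 2007; Farina, Kroer, and Sandholm 2019). A player's regret in iteration $t$ against a strategy $\hat X$ equals

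$$
\sum_j\hat\pi_j\langle r_j^t,\hat x_j\rangle,\tag{4}
$$

where $\hat x_j$ is the behavior of $\hat X$ at decision point $j$, and $\hat\pi_j\in[0,1]$ is the player's own probability of reaching $j$ under $\hat X$.

In a *one-move game*, or Bayesian game, chance privately assigns each player a decision point and each player acts once. Strategy spaces are then products of simplexes. Every biaffine function on two such products is the payoff of a one-move game. The loss at $j$ is the gradient of the player's loss in $x_j$, up to an irrelevant multiple of $\mathbf 1$, and the prediction is $v^t=r^{t-1}$.

## 3 From Symmetric Responses to Mirror Descent

The construction of Farina, Kroer, and Sandholm (2021) takes a step size $\eta>0$ and a differentiable, 1-strongly convex $\varphi:\mathbb R^n_{\ge0}\to\mathbb R_{\ge0}$ with $\nabla\varphi(0)=0$. Let $D_\varphi$ be its Bregman divergence. Starting from $c^0=0$, it computes

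$$
a^t=\arg\min_{a\ge0}\{D_\varphi(a\|c^{t-1})-\eta\langle v^t,a\rangle\},\qquad 
c^t=\arg\min_{a\ge0}\{D_\varphi(a\|c^{t-1})-\eta\langle r^t,a\rangle\}.
$$

It plays $a^t/\|a^t\|_1$, which forces the halfspace with normal $a^t$. If $a^t=0$, it plays uniformly.

**Definition 2.** A rule is a *mirror descent rule* if, for some $\varphi$ and every $\eta>0$, this construction always outputs the strategies of (1).

**Theorem 1 (Game solving forces mirror descent).** *For a regular rule $f$ on $n$ actions, the following are equivalent.*

1. *$B(z)$ is symmetric for every $z\ne0$.*
2. *$f$ is a mirror descent rule.*
3. *With simultaneous updates, no predictions, and uniform averaging, the Nash gap of CFR⁺$(f)$ tends to zero in every game whose decision points have $n$ actions.*

The first implication is contained in the following proposition, proved in Appendix A.

**Proposition 1.** *Let $f$ be regular with symmetric $B$. Then $f$ is a mirror descent rule, and $\|z^t\|=O(\sqrt t)$ for bounded losses and predictions. For every $q\ge0$, CFR⁺$(f)$ has Nash gap $O(T^{-1/2})$ in both simultaneous variants and in the alternating variant without predictions.*

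The remaining variant can fail even for RM⁺ (Nguyen et al. 2026).

For the second implication, Propositions 1 and 2 and Lemma 1 of Farina, Kroer, and Sandholm (2021) bound the regret of their construction by

$$
\frac1\eta\max_{a\ge0,\ \|a\|\le1}\varphi(a)+\eta\sum_{t\le T}\|r^t-v^t\|^2 .
$$

Taking $\eta=T^{-1/2}$ and applying (4) gives statement 3. The main work is the implication from 3 to 1, which follows from Theorem 2 below.

## 4 From Asymmetric Responses to Exploitable Averages

**Theorem 2.** *Let $f$ be regular, and suppose $B(z)$ is asymmetric for some $z$. There is a one-move game, with $n$ actions at every decision point, in which all four variants of CFR⁺$(f)$ satisfy*

$$
\liminf_{T\to\infty}\ \operatorname{NashGap}(\bar X^T,\bar Y^T)>0\qquad\text{for every }q\ge0.
$$

The proof is in Appendix B. Its idea is as follows. When regrets are large, strategies move slowly, and a zero-sum coupling makes them rotate around the equilibrium. The skew part of $B$ turns some of this rotation into outward motion.

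Each player has one *main* decision point that spirals outward in this way. The opponent owns *brakes*, which are costly actions that become profitable when the main strategy strays from equilibrium. They hold the spiral on a stable cycle. Along that cycle the main regrets grow linearly, so the motion stays slow and the brakes stay in use. Each use of a brake wastes its cost against the equilibrium, and averaging cannot cancel those costs. Finally, two *starters* per player move the dynamics from zero regrets onto the cycle.

Together with Proposition 1, this shows that Theorem 1 also holds for CFR⁺ in its usual form, with alternation and linear averaging. The symmetry test is easy to apply.

**Corollary 1.** *Let $n\ge4$, $\psi\in C^1[0,1]$ with $\psi\ge0$, and $p=z/\|z\|_1$. Suppose $f_i(z)\propto\psi(p_i)$ is regular. Then CFR⁺$(f)$ converges in all games only if $f$ is the RM⁺ rule.*

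*Proof.* Regularity gives $\psi(0)=0$, $\psi>0$ on $(0,1]$, and $\psi'(0)>0$. For $d,e\perp f(z)$, the quantity $\langle e,B(z)d\rangle$ is a positive multiple of

$$
\sum_i\psi'(p_i)d_ie_i-\langle\mathbf 1,d\rangle\sum_ip_i\psi'(p_i)e_i .
$$

Symmetry therefore makes $\mathbf 1$, $(\psi(p_i))_i$ and $(p_i\psi'(p_i))_i$ linearly dependent. Taking $p=(0,a,b,1-a-b,0,\dots,0)$ gives $a\psi'(a)/\psi(a)=b\psi'(b)/\psi(b)$. The right side tends to 1 as $b\downarrow0$. Hence $a\psi'(a)=\psi(a)$ on $(0,1)$, and $\psi$ is linear. ∎

For example, $\psi(p)=p+\varepsilon p^2$ fails for every sufficiently small $\varepsilon\ne0$.

## 5 One Mirror Descent Player Is Enough

The run constructed for Theorem 2 shows that every asymmetric regular rule has linear worst-case regret. Such rules nevertheless find equilibria when paired with a suitable opponent.

**Theorem 3.** *In a one-move game, let Player 1 run (1) with an arbitrary regular rule at each decision point, with bounded $v^t$ and losses computed against $Y^t$. Suppose the regret of $(Y^t)$ against $(X^t)$ is $o(T)$, uniformly over subintervals of $[1,T]$. Then the Nash gap of the $t^q$-weighted averages tends to zero for every $q\ge0$.*

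The hypothesis holds if Player 2 uses RM⁺, or any regular mirror descent rule, in any of the three variants of Proposition 1.

The proof is in Appendix C. A decision point whose regret is of order $T$ moves so slowly that Player 2 effectively best-responds to it. Condition (R3) then turns its motion into a decrease in Player 1's exploitability. We show that there is too little exploitability to pay for linear regret growth. In Theorem 2 this argument is unavailable because both players are slow.

## 6 Conclusions and Future Research

Among regular rules, the mirror descent construction accounts for all those that solve zero-sum games in self-play. This suggests where a heuristic belongs. With simultaneous updates, any bounded heuristic is safe as the prediction $v^t$, whereas a change to $f$ must preserve the symmetry of $B$.

Our counterexamples use widely separated payoffs, so their gaps are small relative to the payoff range. We make no claim about how often the effect appears on benchmarks. Three questions remain open. Does Theorem 1 hold with matrix games alone? Without clipping, does self-play force follow-the-regularized-leader? Does Theorem 3 extend to deeper trees when the opponent runs CFR⁺?

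## References

- Abernethy, J.; Bartlett, P.; and Hazan, E. 2011. Blackwell approachability and no-regret learning are equivalent. *COLT*.
- Benaïm, M.; Hofbauer, J.; and Sorin, S. 2005. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44.
- Burch, N.; Moravčík, M.; and Schmid, M. 2019. Revisiting CFR⁺ and alternating updates. *JAIR* 64.
- Cheung, Y. K.; and Piliouras, G. 2021. Online optimization in games via control theory: Connecting regret, passivity and Poincaré recurrence. *ICML*.
- Colgate, J. E.; and Hogan, N. 1988. Robust control of dynamically interacting systems. *Int. J. Control* 48.
- Farina, G.; Grand-Clément, J.; Kroer, C.; Lee, C.-W.; and Luo, H. 2023. Regret matching⁺: (In)stability and fast convergence in games. *NeurIPS*.
- Farina, G.; Kroer, C.; and Sandholm, T. 2019. Online convex optimization for sequential decision processes and extensive-form games. *AAAI*.
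- Farina, G.; Kroer, C.; and Sandholm, T. 2021. Faster game solving via predictive Blackwell approachability: Connecting regret matching and mirror descent. *AAAI*.
- Hart, S.; and Mas-Colell, A. 2001. A general class of adaptive strategies. *J. Econ. Theory* 98.
- Hartman, P. 1964. *Ordinary Differential Equations*. Wiley.
- Hurwicz, L.; and Richter, M. K. 1979. Ville axioms and consumer theory. *Econometrica* 47.
- Lockhart, E.; et al. 2019. Computing approximate equilibria in sequential adversarial games by exploitability descent. *IJCAI*.
- Nguyen, A. D.; Anagnostides, I.; Zhang, B. H.; and Sandholm, T. 2026. On the convergence of alternating regret matching algorithms. arXiv:2611.02521.
- Soleymani, A.; Farina, G.; and Jaillet, P. 2026. Exact-form regret for gradient descent, mirror descent and follow-the-regularized-leader. arXiv:2609.09466.
- Sychrovský, D.; Šustr, M.; Davoodi, E.; Bowling, M.; Lanctot, M.; and Schmid, M. 2024. Learning not to regret. *AAAI*.
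- Tammelin, O. 2014. Solving large imperfect information games using CFR⁺. arXiv:1407.5042.
- Tammelin, O.; Burch, N.; Johanson, M.; and Bowling, M. 2015. Solving heads-up limit Texas hold'em. *IJCAI*.
- Zinkevich, M.; Johanson, M.; Bowling, M.; and Piccione, C. 2007. Regret minimization in games with incomplete information. *NIPS*.

## Additional Bibliographic Remarks

1. Symmetry of $B$ parallels the Slutsky symmetry condition of consumer theory, whose failure permits cycles (Hurwicz and Richter 1979). Soleymani, Farina, and Jaillet (2026) use exactness in a different role, to describe deviations against which a given algorithm has no regret.
2. The idea that a passive environment can destabilize a non-passive component comes from control theory (Colgate and Hogan 1988). Cheung and Piliouras (2021) relate passivity to regret. The cycle in Appendix B is a coupled form of the Stuart–Landau oscillator.
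3. The convergence part of Proposition 1 follows standard arguments (Hart and Mas-Colell 2001; Tammelin et al. 2015; Burch, Moravčík, and Schmid 2019). Descent against a best response appears in Lockhart et al. (2019). Our continuous-time limits are in the style of Benaïm, Hofbauer, and Sorin (2005).

## A Analysis of Symmetric Rules

**Lemma 1.** *Let $f$ be regular, $v^1=0$, and $v^{t+1}=(\kappa-1)r^t$ with $\kappa\in\{1,2\}$. Then $\theta^{t+1}=[z^{t-1}+\kappa r^t]^+$ and $\operatorname{supp}\theta^{t+1}\subseteq\operatorname{supp}z^t$. Moreover, $\theta^t\ne0$ implies $\theta^{t+1}\ne0$.*

*Proof.* The first two claims follow coordinatewise from $z^{t-1}\ge0$. Suppose $\theta^t\neq0$. Since $\langle x^t,r^t\rangle=0$, some $i\in\operatorname{supp}x^t\subseteq\operatorname{supp}z^{t-1}$ has $r_i^t\ge0$. Then $\theta_i^{t+1}>0$. ∎

### Proof of Proposition 1

**The potential.** Put $s=\langle f(z),z\rangle>0$ and $\alpha=f/s$. Then

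$$
D\alpha=\frac{Df}{s}-\frac{f\,(f+Df^\top z)^\top}{s^2}.
$$

Homogeneity gives $Df(z)z=0$. So for $d,e\perp f(z)$,

$$
\langle e,D\alpha\,d\rangle=\frac{\langle e,Bd\rangle}{s},\qquad
\langle z,D\alpha\,d\rangle=\langle d,D\alpha\,z\rangle=0,\qquad
\langle z,D\alpha\,z\rangle=-1 .
$$

Thus $D\alpha$ is symmetric on the convex set $\mathbb R^n_{\ge0}\setminus\{0\}$, and $\alpha=\nabla\log N$ for some $N>0$. Since $\langle\alpha,z\rangle=1$, the function $N$ is homogeneous of degree one.

Let $\Psi=N^2/2$, with $\Psi(0)=0$. Away from the origin, $\nabla\Psi$ is a positive multiple of $f$. The Hessian is $N^2(D\alpha+2\alpha\alpha^\top)$, and its quadratic form at $d+cz$, for $d\perp f(z)$, is

$$
N^2\big(\langle d,Bd\rangle/s+c^2\big).
$$

The Hessian is therefore positive definite, continuous, and homogeneous of degree zero. After rescaling $\Psi$, its eigenvalues lie in $[\mu,1]$ for some $\mu>0$.

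By (R2), $\partial_i\Psi=0$ where $z_i=0$. So extending $\Psi$ evenly in each coordinate gives a $C^1$ function on $\mathbb R^n$. Along every unit-speed line it is piecewise $C^2$, with second derivative in $[\mu,1]$. Hence it is strongly convex and has a 1-Lipschitz gradient.

**Mirror descent.** The conjugate $\varphi=\Psi^*$ is nonnegative, differentiable and 1-strongly convex, with $\nabla\varphi=(\nabla\Psi)^{-1}$. For $u\in\mathbb R^n$, the minimizer of $\varphi(a)-\langle u,a\rangle$ over $a\ge0$ is $a=\nabla\Psi([u]^+)$. Indeed, this point is nonnegative, the gradient there is $[u]^+-u\ge0$, and (R2) gives complementary slackness.

By induction, $c^t=\nabla\Psi(\eta z^t)$ and $a^t=\nabla\Psi(\eta\theta^t)$. The construction thus plays $f(\theta^t)$.

**Growth.** The function $\Psi$ is nondecreasing on the orthant. Also $\langle\nabla\Psi(\theta^t),r^t\rangle=0$ and $\|\theta^t-z^{t-1}\|\le\|v^t\|$. Hence

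$$
\Psi(z^t)\le\Psi(z^{t-1}+r^t)\le\Psi(z^{t-1})+\|v^t\|\|r^t\|+\tfrac12\|r^t\|^2 .\tag{5}
$$

This gives $\|z^t\|=O(\sqrt t)$ from any initial state.

**Convergence.** By (2) and (4), each player has regret $O(\sqrt T)$ on every subinterval of $[1,T]$. A $t^q$-weighted sum is a nonnegative combination of suffix sums with total coefficient $T^q$. So the weighted regrets are $O(T^{q+1/2})$. With simultaneous updates, their sum divided by $\sum_{t\le T}t^q$ is the Nash gap.

Now consider alternation without predictions. The function $u\mapsto\Psi([u]^+)$ is convex with gradient $\nabla\Psi([u]^+)$. Therefore

$$
\langle\nabla\Psi(z^t),r^t\rangle\ge\langle\nabla\Psi(z^{t-1}),r^t\rangle=0.
$$

This gives $\langle x^{t+1},r^t\rangle\ge0$ when $z^t\neq0$. When $z^t=0$, Lemma 1 gives $x^{t+1}=x^t$, with the same conclusion. By (4), $Y^{t+1}$ does at least as well as $Y^t$ against $X^{t+1}$. So $(Y^t)$ has interval regret $O(\sqrt T)$ against $(X^t)$, and the previous argument applies. ∎

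## B Construction of the Game in Theorem 2

It suffices to build a game for each variant separately. Adding the four payoff functions, on disjoint sets of decision points, leaves their dynamics unchanged and adds their Nash gaps.

### B.1 A stable cycle

A $2\times2$ matrix with zero row and column sums is symmetric, so $n\ge3$. By continuity, $B(z^*)$ is asymmetric at some strictly positive $z^*$. Put $x^*=f(z^*)$, and scale $z^*$ so that $\langle x^*,z^*\rangle=1$.

By (R3), there is a matrix $Q\in\mathbb R^{(n-1)\times n}$, whose rows form a basis of $\mathbf 1^\perp$, such that

$$
M=QB(z^*)Q^\top=I+\Omega,\qquad \Omega^\top=-\Omega\ne0.
$$

After an orthogonal change of coordinates, write vectors as $\xi=(u,w)\in\mathbb C\times\mathbb R^{n-3}$, with $\Omega(u,w)=(i\omega u,\Omega'w)$, $\omega>0$, and $\Omega'$ skew. All inner products are real. Set

$$
\sigma=1/\omega,\qquad S(u,w)=(i\sigma u,0),\qquad g(u,w)=\tfrac14|u|^4+\tfrac12\|w\|^2 .
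$$

For $p\in\{1,2\}$ let $p'$ be the other player. Given constants $\mu_1,\mu_2>0$, consider

$$
\mu_p\dot\xi_p=-M\lambda_p,\qquad \lambda_p=S\xi_{p'}+\nabla g(\xi_p).\tag{6}
$$

Let $\mathcal O=\{u_1=u_2,\ |u_1|=1,\ w_1=w_2=0\}$.

**Lemma 2.** *There are $\delta,\epsilon,\Theta>0$ such that, whenever $\mu_1,\mu_2\in[1,1+\epsilon]$ and $\operatorname{dist}(\xi(0),\mathcal O)\le\delta$:*

1. *$\|\xi_p\|\le2$ and $\langle u_1,u_2\rangle\ge0.9$ on $[0,\Theta]$.*
2. *$\operatorname{dist}(\xi(\Theta),\mathcal O)\le\delta/2$.*
3. *The integrals $I_p=\int_0^\Theta\langle\lambda_p,\xi_p\rangle\,d\tau$ satisfy $I_p\ge\Theta/2$ and $I_p\le(1+\epsilon/2)I_{p'}$.*

*Proof.* First take $\mu_1=\mu_2=1$. Since $(1+i\omega)(1+i\sigma)=i(\sigma+\omega)$, the set $\mathcal O$ is the periodic orbit $u_p=e^{-i(\sigma+\omega)\tau}$. The $w_p$ decay at rate 1. Substituting $u_p=e^{-i(\sigma+\omega)\tau}(1+h_p)$ and linearizing gives

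$$
\dot h_p=-(1+i\omega)\big(i\sigma(h_{p'}-h_p)+2\operatorname{Re}h_p\big).
$$

The equation for $h_1+h_2$ has eigenvalues $0$ and $-2$. In real coordinates, the equation for $h_1-h_2$ has matrix

$$
-\begin{pmatrix}4&2\sigma\\2(\omega-\sigma)&2\end{pmatrix},
$$

with trace $-6$ and determinant $4+4\sigma^2$. So all Floquet multipliers but one lie strictly inside the unit disk. A periodic orbit with this property is orbitally asymptotically stable (Hartman 1964, Chapter IX).

Choose $\delta$ and $\Theta_0$ so that claims 1 and 2 hold with strict inequalities for $\Theta=\Theta_0$. By compactness and continuous dependence, they still hold for $\mu_p\in[1,1+\epsilon]$, for some $\epsilon\in(0,1]$. By iteration, they hold for every multiple $\Theta$ of $\Theta_0$.

Finally, $\langle\xi_p,\Omega\lambda_p\rangle=-\langle u_1,u_2\rangle$, so (6) yields

$$
\langle\lambda_p,\xi_p\rangle=\langle u_1,u_2\rangle-\frac{\mu_p}{2}\frac{d}{d\tau}\|\xi_p\|^2 .
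$$

Both $I_p$ are thus within 4 of the same number $\int_0^\Theta\langle u_1,u_2\rangle\ge0.9\,\Theta$. Claim 3 follows for a large multiple $\Theta$. ∎

### B.2 The game

The game has a small parameter $\rho>0$. Below, constants in $O(\cdot)$ do not depend on $\rho$, and $o(1)$ refers to $\rho\to0$. Write $\xi(x)=Q(x-x^*)/\rho$.

We have $|u|^4=\frac89\sum_{k=0}^2\langle u,e^{2\pi ik/3}\rangle^4$. So $g$ is a finite sum of even convex functions of linear forms. Interpolating each piecewise linearly on a fine grid containing 0 gives

$$
\hat g(\xi)=\sum_k[\langle a_k,\xi\rangle-b_k]^+,\qquad b_k\ge0,\qquad \sum_k\|a_k\|=O(1),
$$

with $|\hat g-g|\le\rho$ on the ball of radius 4.

**Main points and brakes.** Player $p$ has a main point with strategy $x_p$. For each $k$, the opponent $p'$ has a brake. Let $\pi_{p,k}$ be its probability of action 2, and put

$$
\nu_p=\sum_k\pi_{p,k}a_k,\qquad \beta_p=\sum_k\pi_{p,k}b_k\ge0 .
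$$

For every $\xi'$,

$$
\langle\nu_p,\xi'\rangle-\beta_p\le\hat g(\xi').\tag{7}
$$

Player 1's loss is

$$
\rho^2\Big[\langle\xi(x_1),S\xi(x_2)\rangle+\langle\nu_1,\xi(x_1)\rangle-\beta_1-\langle\nu_2,\xi(x_2)\rangle+\beta_2\Big].\tag{8}
$$

In addition, actions $3,\dots,n$ of a brake cost its owner a common constant, large enough to make them strictly worse than actions 1 and 2 always. The loss at the main point of Player $p$ is

$$
\rho\,Q^\top\big(S\xi(x_{p'})+\nu_p\big)=O(1).\tag{9}
$$

After the first iteration, a brake's regret vector is nonzero and supported on $\{1,2\}$. By Lemma 1 and (R2), the brake then runs the restriction of $f$ to those two actions forever. This restriction is regular, and its $2\times2$ response matrix is symmetric.

By (2) and (5), the brakes therefore have total regret at most $K_\rho\sqrt t$ on every subinterval of $[2,t]$. The constant $K_\rho$ does not depend on how the main points play. Set

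$$
\Lambda=\rho^{-8}(1+K_\rho)^2 .
$$

**Starters.** The last components deliver prescribed initial losses and then switch off.

**Lemma 3.** *Fix $h^1,h^2,h^3\in\mathbb R^n$. One can give a player two more decision points, with payoff terms involving only them and the opponent's main point, such that the following hold however that main point plays.*

1. *Their strategies in iteration $t\le3$ add a vector within distance 1 of $h^t$ to that main point's loss.*
2. *From iteration 4 on they play action 1, at which the added terms vanish.*

*Proof.* For $c\in(0,1)$, run (1) on the constant loss

$$
\ell_c=\Big(-1,\,-c,\,\tfrac{1+c}{n-2},\dots,\tfrac{1+c}{n-2}\Big).
$$

Then $z^1=(1,c,0,\dots,0)$, and actions $3,\dots,n$ are never played again. Let $\pi(c)=f_2(z^1)\in(0,1)$ and $b(c)=(1-\pi(c))(1-c)$. Then $r^2_2=-b(c)$. With $\kappa$ as in Lemma 1, $\theta^3_2=[c-\kappa b(c)]^+$.

For the first starter take $c$ so small that $c<b(c)$. Its strategy $y^t$ uses action 2 exactly in iterations 1 and 2.

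For the second, let $c_0\in(0,1)$ be the largest zero of $c-\kappa b(c)$, and take $c'$ slightly above $c_0$. Its strategy $\tilde y^t$ has $\tilde y^3_2>0$, and $\tilde y^3_2\to0$ as $c'\downarrow c_0$. In that limit,

$$
z_2^2+r_2^3\to(\kappa-1)b(c_0)-(1-c_0)<0.
$$

So this starter uses action 2 exactly in iterations 1, 2 and 3.

The signals $y_3^t,y_2^t,\tilde y_2^t$, for $t=1,2,3$, form a triangular matrix with nonzero diagonal. Choose vectors $d_1,d_2,d_3$ with $y_3^td_1+y_2^td_2+\tilde y_2^td_3=h^t$. Add to the opponent's loss

$$
\langle y_3d_1+y_2d_2+\tilde y_2d_3,\,x\rangle-\Gamma\langle\ell_c+\mathbf 1,y\rangle-\Gamma\langle\ell_{c'}+\mathbf 1,\tilde y\rangle,
$$

where $x$ is the opponent's main strategy.

Up to scale and shift, the starters see perturbations of $\ell_c$ and $\ell_{c'}$ that vanish uniformly as $\Gamma\to\infty$. For large $\Gamma$ the strict inequalities above persist, and the first three strategies change arbitrarily little. Once a starter's regret vector is supported on action 1, it stays so, because that action has the least loss. ∎

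On the hyperplane $\langle x^*,\zeta\rangle=1$, the map $\zeta\mapsto Q(f(\zeta)-x^*)$ has an invertible derivative at $z^*$, by (3). Fix a ball $U$ around $z^*$ in this hyperplane, with closure in the open orthant, on which

$$
\|\zeta-z^*\|=O\big(\|Q(f(\zeta)-x^*)\|\big).\tag{10}
$$

For small $\rho$, the inverse function theorem gives $\zeta^\circ\in U$ with $\xi(f(\zeta^\circ))=(1,0)$.

Use Lemma 3 to make the first three losses at each main point equal, up to $O(1)$, to

$$
-\tfrac{2n}{n-1}\Lambda\zeta^\circ_1e_1,\qquad 2\Lambda(\zeta^\circ_1e_1-\zeta^\circ),\qquad 0 .
$$

Under alternation, Player 1's starters send the first two vectors through their strategies in iterations 2 and 3. In every variant, $z_p^1=(2\Lambda\zeta_1^\circ+O(1))e_1$ and $x_p^2=e_1$. Hence

$$
z_p^4=2\Lambda\zeta^\circ+O(1).\tag{11}
$$

### B.3 The iterates follow the cycle forever

At the main points define

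$$
s_p^t=\langle x^*,z_p^t\rangle,\qquad \zeta_p^t=z_p^t/s_p^t,\qquad \xi_p^t=\xi(f(z_p^t)).
$$

Call a time $t\ge4$ *good* if, for both $p$,

$$
\zeta_p^t\in U,\qquad \operatorname{dist}(\xi^t,\mathcal O)\le\delta,\qquad s_p^t\le(1+\epsilon)s_{p'}^t,\qquad s_p^t\ge\Lambda+\rho^2t/4 .
$$

By (11), time 4 is good for small $\rho$. Given a good time $t_0$, put $s=\min_ps_p^{t_0}$ and $t_1=t_0+\lfloor\Theta s\rfloor$. Call $(t_0,t_1]$ an *epoch*.

**Lemma 4.** *For all sufficiently small $\rho$, every epoch ends at a good time. Within the epoch, $|s_p^t-s_p^{t-1}|=O(\rho^2)$, and the average of $\beta_1^t+\beta_2^t$ is at least 1.*

*Proof.* Stop the epoch early if, for some $p$, we reach $\|\xi_p^t\|>3$, $\zeta_p^t\notin U$, or $s_p^t<s/2$.

*One-step estimates.* Up to the stopping time, every coordinate of $z_p^{t-1}$ is at least a constant times $s$. By (9), no clipping occurs, and $z_p^t,\theta_p^t,\theta_p^{t+1}$ are all within $O(1)$ of $z_p^{t-1}$. So $\xi(x_p^t)$ and $\xi(x_p^{t+1})$ differ from $\xi_p^t$ by $O(1/(\rho s))=o(1)$.

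The main loss is therefore $\rho Q^\top\lambda_p^t$, where

$$
\lambda_p^t=S\xi_{p'}^t+\nu_p^t+o(1)=O(1).
$$

For Player 2 under alternation, $\nu_p^{t+1}$ replaces $\nu_p^t$. This shift does not affect the limits below. From (1),

$$
s_p^t-s_p^{t-1}=\rho^2\langle\lambda_p^t,\xi(x_p^t)\rangle=O(\rho^2).\tag{12}
$$

Thus $s_p^t=(1+O(\rho^2))s_p^{t_0}$, which excludes the third stopping condition. By (10), $\zeta_p^{t-1}=z^*+O(\rho)$, and one step moves it by $O(1/s)$. This excludes the second.

Since $Df$ is continuous and homogeneous of degree $-1$, and $x_p^t=x^*+O(\rho)$, we also get

$$
\xi_p^t-\xi_p^{t-1}=-\frac{M\lambda_p^t+o(1)}{s_p^{t_0}}.\tag{13}
$$

All these estimates are uniform over epochs.

*The limit.* Suppose that along some sequence $\rho\to0$ there is an epoch that stops early or violates the lemma. Rescale its time as $\tau=(t-t_0)/s$. By (13), the interpolated paths are uniformly Lipschitz. Pass to a subsequence along which:

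- the stopping times converge, and the stopped paths converge uniformly to $\xi_p(\tau)$;
- the bounded step functions $\nu_p^t$ converge weak-* to $\nu_p(\tau)$;
- $s_p^{t_0}/s\to\mu_p\in[1,1+\epsilon]$.

Up to the limiting stopping time, $\mu_p\dot\xi_p=-M(S\xi_{p'}+\nu_p)$.

We next identify $\nu_p$. Goodness gives $t_1=O(s/\rho^2)$ and $s\ge\Lambda$, so $K_\rho\sqrt{t_1}=o(\rho^2s)$. On an interval $I$ of iterations, the brakes' best fixed actions earn $\rho^2|I|(\hat g(\bar\xi_I)+o(1))$, where $\bar\xi_I$ is the average of $\xi_p^t$ over $I$. Their regret bound gives

$$
\sum_{t\in I}\big(\langle\nu_p^t,\xi_p^t\rangle-\beta_p^t\big)\ge|I|\,\hat g(\bar\xi_I)-o(s).
$$

Subtracting (7), for $\|\xi'\|\le4$ we obtain

$$
\sum_{t\in I}\langle\nu_p^t,\xi_p^t-\xi'\rangle\ge|I|\big(g(\bar\xi_I)-g(\xi')\big)-o(s).
$$

Pass to the limit and shrink the interval to a Lebesgue point of $\nu_p$. Then $\nu_p(\tau)$ is a subgradient of $g$ at $\xi_p(\tau)$, an interior point of the ball of radius 4. Hence $\nu_p=\nabla g(\xi_p)$ almost everywhere, and the limit solves (6).

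*Conclusion.* By Lemma 2, $\|\xi_p\|\le2$ in the limit. So, far enough along the subsequence, the epoch does not stop early and ends within $\delta$ of $\mathcal O$. By (12),

$$
s_p^{t_1}-s_p^{t_0}=\rho^2s\,(I_p+o(1)).
$$

Each increment is at least $\rho^2(t_1-t_0)/4$ and at most $1+\epsilon$ times the other. Therefore $t_1$ is good.

Finally, apply (7) with $\xi'=\xi_p^t$. The lower limit of the epoch average of $\beta_1^t+\beta_2^t$ is at least the time average of

$$
\sum_p\big(\langle\nabla g(\xi_p),\xi_p\rangle-g(\xi_p)\big)\ge\tfrac34\big(|u_1|^4+|u_2|^4\big)\ge\tfrac32(0.9)^2>1 .
$$

This contradicts the choice of the epochs. ∎

### B.4 The Nash gap

Fix a sufficiently small $\rho$. By Lemma 4, consecutive epochs cover all iterations after the fourth. An epoch starting before $T$ has length at most $\Theta(3\Lambda+O(\rho^2)T)$. For small $\rho$ and all large $T$, this is at most $T/10$. Complete epochs then cover at least $T/4$ iterations of $[T/2,T]$. Since $\beta_p^t\ge0$,

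$$
\frac{\sum_{t\le T}t^q(\beta_1^t+\beta_2^t)}{\sum_{t\le T}t^q}\ge2^{-q-2}.
$$

Let $X^*$ and $Y^*$ play $x^*$ at the main point and action 1 everywhere else. For $t\ge4$, (8) gives

$$
\mathcal L(X^t,Y^*)-\mathcal L(X^*,Y^t)=\rho^2(\beta_1^t+\beta_2^t).
$$

The weighted average of the left side is a lower bound on the Nash gap of the averages, and the first three iterations have vanishing weight. So the lower limit of the gap is at least $\rho^22^{-q-2}$. This proves Theorem 2 and completes the proof of Theorem 1. ∎

## C Proof of Theorem 3

Write $\mathcal L(X,Y)=\sum_j\langle x_j,\ell_j(Y)\rangle$. It suffices to show $z_j^T=o(T)$ for every decision point $j$ of Player 1. By (2), both players then have interval regret $o(T)$, and the suffix-sum argument of Appendix A finishes the proof.

**The scaling limit.** Take any sequence $T\to\infty$ and rescale time by $T$. Along a subsequence, $z_j^{\lfloor\tau T\rfloor}/T$ converges uniformly on $[0,1]$ to a Lipschitz path $Z_j$ with $Z_j(0)=0$. We may also assume that $x_j^t$, $Y^t$ and $\langle x_j^t,\ell_j^t\rangle$ converge weak-* to functions $x_j$, $Y$ and $c_j$. We must show $Z_j(1)=0$.

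Put $\ell_j=\ell_j(Y(\tau))$, $r_j=c_j\mathbf 1-\ell_j$, and $A(\tau)=\{j:Z_j(\tau)\ne0\}$. The following hold almost everywhere.

- **(a)** $\dot Z_j\ge r_j$, with equality in the coordinates where $Z_j$ is positive, since no clipping occurs there. The other coordinates of $\dot Z_j$ are zero.
- **(b)** For $j\in A(\tau)$, continuity of $f_j$ gives $x_j=f_j(Z_j)$ and $c_j=\langle x_j,\ell_j\rangle$.
- **(c)** The hypothesis on Player 2 gives $\sum_jc_j\ge\max_{Y'}\mathcal L(X(\tau),Y')$.

For $J\subseteq A(\tau)$, let $V_J(\tau)$ be the value of the game in which Player 1 must play $f_j(Z_j(\tau))$ at every $j\in J$. It increases with $J$, and it is locally Lipschitz in $\tau$ where defined. Put $V(\tau)=V_{A(\tau)}(\tau)$, a bounded function.

By (a), $c_j\le\min_i\ell_{j,i}$ for $j\notin A(\tau)$. So, almost everywhere,

$$
V\le\max_{Y'}\mathcal L(X,Y')\le\sum_jc_j\le\sum_{j\in A}\langle f_j(Z_j),\ell_j\rangle+\sum_{j\notin A}\min_i\ell_{j,i}\le V .
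$$

Thus $V=\sum_jc_j$, and $Y(\tau)$ is optimal in the constrained game.

**Local decrease.** Define

$$
E(\tau)=\sum_{j\in A(\tau)}\frac{\|\dot Z_j\|^2}{\|Z_j\|},
$$

and let $\gamma$ satisfy (3) for all of Player 1's rules. If $A(\tau)=J$, playing the fixed strategy $Y(\tau)$ at nearby times gives a lower bound on $V_J$ that is tight at $\tau$. Hence, for almost every such $\tau$,

$$
\dot V_J=\sum_{j\in J}\langle\ell_j,Df_j\dot Z_j\rangle=-\sum_{j\in J}\langle\dot Z_j,Df_j\dot Z_j\rangle\le-\gamma E.\tag{14}
$$

For the second equality, $Df_j\dot Z_j$ sums to zero and, by (R2), is supported on $\operatorname{supp}Z_j$, where $r_j=\dot Z_j$. The inequality is (3), which applies because $\langle f_j(Z_j),\dot Z_j\rangle=\langle x_j,r_j\rangle=0$.

**Global decrease.** The set $A(\tau)$ may change infinitely often, so (14) cannot be integrated directly. We prove by downward induction on $|J|$ that

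$$
V(b)+\gamma\int_a^bE\le V(a)\quad\text{whenever }A(\tau)\supseteq J\text{ throughout }[a,b].\tag{15}
$$

Let $F=\{\tau\in[a,b]:A(\tau)=J\}$, a closed set. Each point outside $F$ has a relative neighborhood on which $A$ contains a fixed proper superset of $J$. By induction and compactness, the inequality in (15) holds on every compact subinterval disjoint from $F$. When $J$ contains all decision points, there are no such subintervals.

We extend the inequality to the closure $[\alpha,\beta]$ of each component of $[a,b]\setminus F$. Inside it, $V$ is nonincreasing and bounded, and $E$ is integrable. If $\beta\in F$, then $V(\beta)=V_J(\beta)\le V(\beta-)$, because $V_J$ is continuous and $V_J\le V$.

Suppose $\alpha\in F$. For $j\notin J$, integrate the derivative of $\sqrt{\|Z_j\|}$ from the last zero of $Z_j$ before $\tau$. Cauchy–Schwarz gives, as $\tau\downarrow\alpha$,

$$
\|Z_j(\tau)\|\le\frac{\tau-\alpha}{4}\int_\alpha^\tau E=o(\tau-\alpha).
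$$

Let $\hat X$ be optimal for Player 1 in the constrained game at time $\alpha$. Since $V=\sum_jc_j$,

$$
\int_\alpha^\tau V=\int_\alpha^\tau\mathcal L(\hat X,Y)+\sum_j\int_\alpha^\tau\langle r_j,\hat x_j\rangle .
$$

The first term is at most $(\tau-\alpha)V(\alpha)$. For $j\notin J$, (a) bounds the corresponding integral by $\|Z_j(\tau)\|=o(\tau-\alpha)$. For $j\in J$, the integrand equals $\langle r_j,\hat x_j-f_j(Z_j)\rangle$, which tends to zero at $\alpha$. Hence $V(\alpha+)\le V(\alpha)$, as required.

This settles the case $F=\emptyset$, and otherwise lets us assume $a,b\in F$. Since $V_J$ is Lipschitz and equals $V$ on $F$, (14) gives

$$
V(b)-V(a)=\int_F\dot V_J+\sum_{(\alpha,\beta)}\big(V(\beta)-V(\alpha)\big)\le-\gamma\int_a^bE,
$$

where the sum runs over the components of $[a,b]\setminus F$. This proves (15).

Finally, take $J=\emptyset$ and $[a,b]=[0,1]$. The number $V(0)$ is the value of the unconstrained game, so $V(1)\ge V(0)$. Thus $E=0$ almost everywhere, every $Z_j$ is constant, and $Z_j(1)=0$. ∎
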